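# Polynomial Regret of 1/2-Tsallis-INF in Moderately Contaminated Bandits and Adversarial Bandits with a Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The $1/2$-Tsallis-INF algorithm has optimal-order regret in both stochastic and adversarial bandits. Between these models lie two regimes of Seldin and Slivkins (2014), the moderately contaminated stochastic regime and the adversarial regime with a gap, where the best arm is separated from the others only in cumulative loss. Zimmert and Seldin (2021) asked whether Tsallis-INF has logarithmic regret there. This paper shows that it does not, in either regime, for either of their loss estimators and any learning rate $\alpha/\sqrt t$. With their tuning, the regret on a fixed loss sequence is polynomial at infinitely many horizons $T$: it is $\Omega(\sqrt T)$ for the reduced-variance estimator and $T^{\Omega(1)}$ for the importance-weighted estimator. An arbitrarily small fraction of contaminated rounds suffices. Conversely, the importance-weighted algorithm keeps its $\mathcal O(\sum_i\log T/\Delta_i)$ regret whenever the drawdown of the cumulative gap is $o(t/\log^2t)$. The proofs build on the last-iterate Lyapunov analysis of Zhan, Han and Zhang (2025).

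## 1 Introduction

Multi-armed bandits are classically studied under two models. When the losses are i.i.d., the optimal regret is logarithmic in the horizon $T$ (Lai and Robbins, 1985). When they are arbitrary, it is of order $\sqrt T$ (Auer et al., 2002). Follow-the-Regularized-Leader (FTRL) with the $1/2$-Tsallis entropy, known as $1/2$-Tsallis-INF, attains both rates without knowing the model (Zimmert and Seldin, 2021).

Its logarithmic guarantee comes from a self-bounding argument, which requires each pull of a suboptimal arm to cost a fixed gap, up to an additive error. This fails when the best arm is better only in the long run. Seldin and Slivkins (2014) formalized two such situations. In the *moderately contaminated stochastic regime*, an adversary overwrites a small constant fraction of i.i.d. losses. In the *adversarial regime with a gap*, the losses are deterministic and one arm eventually leads by a linear margin. Their EXP3++ algorithm has polylogarithmic regret in both. Zimmert and Seldin (2021) left the corresponding question open:

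> *Does $1/2$-Tsallis-INF achieve logarithmic regret in the two intermediate regimes of Seldin and Slivkins?*

We approach it through the last iterate. Zhan et al. (2025) observed that the loss estimates of Tsallis-INF fluctuate on the same linear scale as their mean separation. They controlled these fluctuations with a strictly contracting Lyapunov function, and they also bounded the Bregman divergence between the optimal arm and the iterate. For us, the fluctuations allow a short burst of contamination to reorder the estimates with constant probability. A last-iterate Bregman bound then shows that the resulting cost remains in the regret.

### 1.1 Contribution

We answer the question negatively in both regimes.

- With the reduced-variance estimator and any $\alpha>0$, the regret can be $\Omega(\sqrt T)$, the order of the adversarial guarantee.
- With the importance-weighted estimator and any $\alpha\ge3/2$, including the standard choice $\alpha=2$, the regret can be polynomial.
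- With the importance-weighted estimator and any $\alpha>0$, *every* instance with positive mean losses and a unique optimal arm can be moderately contaminated so that the regret is $\Omega(\log^2T)$ and suboptimal arms are pulled $\Omega(T)$ times in expectation.

Each bound holds at infinitely many horizons in one fixed oblivious environment.

We also prove two upper bounds. The first extends the $t^{-1/2}$ last-iterate Bregman rate to every $\alpha>0$ and to an arbitrary initial stretch of losses. The second gives logarithmic regret when the cumulative gap has no nearly linear setbacks.

### 1.2 Related Works

**Intermediate regimes.** Seldin and Lugosi (2017) sharpened the stochastic guarantee of EXP3++, but their version does not cover the two regimes above. In the corruption model of Lykouris et al. (2018), the known bounds for Tsallis-INF grow with the square root of the total corruption (Zimmert and Seldin, 2021; Masoudian and Seldin, 2021). Moderate contamination may be linear in $T$, so these bounds do not improve on $\sqrt T$. The guarantees of EXP3++ show that a polynomial lower bound must use the specific dynamics of Tsallis-INF.

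Auer and Chiang (2016) proved that logarithmic stochastic regret is incompatible with optimal high-probability adversarial regret. Like them, we exploit the fact that a suboptimal arm is sampled only $\mathcal O(1)$ times while $t$ doubles. Our results concern pseudo-regret.

**Dynamics of Tsallis-INF.** Ito et al. (2025) obtained a last-iterate Bregman bound of order $t^{-1/2}\log t$, and Zhan et al. (2025) removed the logarithm for $\alpha<1$. Zhan et al. (2026) studied best-arm identification, guided by a diffusion model with multiplicative noise that also motivates our Lemma 4.4. Riou and Honda (2026) derived a Markov process limit and the exact regret constant for two arms. The bandit results in these works assume i.i.d. losses.

**Organization.** Section 2 fixes the setting and Section 3 states the results. Section 4 develops the lower-bound argument, Section 5 proves the last-iterate bound, and Section 6 concludes. The remaining proofs are in the appendices.

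## 2 Preliminaries

### 2.1 The Problem Setting and Notation

There are $d\ge2$ arms. The loss vectors $\ell_1,\ell_2,\ldots\in[0,1]^d$ are independent, with laws fixed in advance and means $\mu_{t,i}$. In round $t$ the learner draws $I_t\sim p_t$ and observes $\ell_{t,I_t}$. Its pseudo-regret is
$$
\operatorname{Reg}_T=\mathbb E\sum_{t=1}^T\ell_{t,I_t}-\min_i\sum_{t=1}^T\mu_{t,i}.
$$

A *base instance* is a distribution $\mathcal D$ on $[0,1]^d$ whose mean $\mu$ is uniquely minimized by arm $1$. Put $\Delta_i=\mu_i-\mu_1$ and $\Delta=\min_{i\ne1}\Delta_i$.

A *contamination* takes i.i.d. draws from $\mathcal D$ and overwrites a fixed set of entries $(t,i)$ by fixed numbers in $[0,1]$. A round with no overwritten entry is *clean*. The contamination has *density* $\theta$ if, for all large $t$, at most $\theta t$ of the first $t$ rounds are not clean.

The regimes of Seldin and Slivkins (2014) are as follows.

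- **Moderately contaminated stochastic regime.** For some $\tau$ and all $t\ge\tau$, each arm $i\neq1$ has at most $t\Delta_i/4$ overwritten entries up to round $t$, and arm $1$ has at most $t\Delta/4$.
- **Adversarial regime with a gap.** The losses are deterministic, and for some $\tau$ we have $\inf_{t\ge\tau}\frac1t\sum_{r\le t}(\ell_{r,i}-\ell_{r,1})>0$ for all $i\ne1$.

A contamination of density $\theta\le\Delta/4$ belongs to the first regime. If $\mathcal D$ is a point mass, it also belongs to the second, with gaps at least $\Delta_i/2$.

**Notation.** We write $\mathscr F_t$ for the history of the first $t$ rounds and $\mathbb E_t=\mathbb E[\cdot\mid\mathscr F_t]$. The positive constants $c,C$ may vary between occurrences. They may depend on $\alpha$, the instance and other fixed parameters, but never on time or on the history.

### 2.2 FTRL Policy

Let $\Psi(p)=-4\sum_i\sqrt{p_i}$, $\eta_t=\alpha/\sqrt t$ and $\hat L_t=\sum_{r<t}\hat\ell_r$. Tsallis-INF chooses the probability vector $p_t$ minimizing $\eta_t\langle p,\hat L_t\rangle+\Psi(p)$. It uses the unbiased estimator
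$$
\hat\ell_{t,i}=\beta_{t,i}+\frac{(\ell_{t,i}-\beta_{t,i})\mathbf 1\{I_t=i\}}{p_{t,i}}.
$$
The importance-weighted (IW) version has $\beta_{t,i}=0$. The reduced-variance (RV) version has $\beta_{t,i}=\frac12\mathbf 1\{p_{t,i}\ge\eta_t^2\}$. Zimmert and Seldin (2021) take $\alpha=2$ for IW and $\alpha=4$ for RV.

Call $z_{t,i}=\hat L_{t,i}-\min_j\hat L_{t,j}$ the *lag* of arm $i$, and call an arm of lag zero a *leader*. Put $b=2/\alpha$. The optimality conditions give
$$
p_{t,i}=\frac{b^2t}{Y_{t,i}^2},\qquad Y_{t,i}=z_{t,i}+y_t,\qquad b\sqrt t\le y_t\le b\sqrt{dt}. \tag{1}
$$
The range of $y_t$ follows because a leader has probability between $1/d$ and $1$. By induction, $\hat L_t$ is bounded for each fixed $t$, so all expectations below are finite.

Let $H(p)=\sum_i\sqrt{p_i}-1$, and define
$$
\Phi_t=\min_p\{\langle p,\hat L_t\rangle-2b\sqrt t\,H(p)\},\qquad B_t=\hat L_{t,1}-\Phi_t .
$$
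The minimum is attained at $p_t$. Writing $D_\Psi$ for the Bregman divergence of $\Psi$ and $e_1$ for the point mass on arm $1$, we have
$$
B_t=\frac{D_\Psi(e_1,p_t)}{\eta_t}=b\sqrt t\Big(\sum_{i\ne1}\sqrt{p_{t,i}}+\frac{(1-\sqrt{p_{t,1}})^2}{\sqrt{p_{t,1}}}\Big). \tag{2}
$$
Comparing $\Phi_t$ with $\min_j\hat L_{t,j}$ also gives
$$
z_{t,1}\le B_t\le z_{t,1}+2b\sqrt t\,H(p_t),\qquad 0\le H(p_t)\le\sum_{i\neq1}\sqrt{p_{t,i}}. \tag{3}
$$

## 3 Main Results

We state the lower bounds first, then the last-iterate estimate used in their proofs, and finally a sufficient condition for logarithmic regret.

### 3.1 Regret Lower Bounds

**Theorem 3.1 (RV estimator).** *Let $\alpha>0$, $0<\Delta\le\min\{1/2,1/(5\alpha^2)\}$ and $0<\theta\le\Delta/4$. Let $\mathcal D$ be the point mass at $(\frac12-\Delta,\frac12,\frac12,\frac12)$. There is a contamination of density $\theta$ under which the RV algorithm has*
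$$
\operatorname{Reg}_T\ge c\sqrt T\quad\text{for infinitely many }T.
$$

The proof is in Appendix D. For $\alpha=4$, Zimmert and Seldin (2021) bound the regret by $\mathcal O(\sqrt T)$ on every loss sequence, so the exponent is tight.

**Theorem 3.2 (IW estimator).** *Let $\alpha>0$ and $s\in(0,1]$ satisfy $\alpha^2s\ge9/4$. There is $\Delta_0>0$ with the following property. Let $\mathcal D$ be a three-armed base instance with*
$$
\mu_2=\mu_3=\mu_1+\Delta,\qquad \Delta\le\Delta_0,\qquad |\mathbb E_{\mathcal D}[\ell_i^2]-s|\le2\Delta\quad(i=1,2,3). \tag{4}
$$
*Then there is $\gamma>0$ such that, for every $\theta\in(0,1/4]$, some contamination of density $\theta$ gives the IW algorithm*
$$
\operatorname{Reg}_T\ge T^\gamma\quad\text{for infinitely many }T.
$$

For small $\Delta$, the theorem covers the constant losses $(1-\Delta,1,1)$ whenever $\alpha\ge3/2$. At $\alpha=2$ it also covers Bernoulli losses with means $(s-\Delta,s,s)$ for any $s\ge9/16$. We do not optimize $\gamma$.

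A smaller learning rate does not restore logarithmic regret.

**Theorem 3.3 (Every learning rate).** *Let $\alpha>0$ and $\theta\in(0,1/4]$, and let $\mathcal D$ be any base instance with $\mu_1>0$. There is a contamination of density $\theta$ under which the IW algorithm satisfies*
$$
\limsup_{T\to\infty}\frac{\operatorname{Reg}_T}{\log^2T}>0,\qquad \limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb P(I_t\ne1)>0 .
$$

Theorems 3.2 and 3.3 are proved in Section 4. Applying the three theorems to point masses with $\theta=\Delta/4$ settles the question.

**Corollary 3.4.** *For either estimator and every $\alpha>0$, there is an environment belonging to both intermediate regimes in which $\operatorname{Reg}_T$ is not $\mathcal O(\log T)$. For the tunings of Zimmert and Seldin (2021), it can be chosen so that $\operatorname{Reg}_T$ is not $\mathcal O(\log^kT)$ for any $k$.*

### 3.2 Bregman-Divergence Upper Bound

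**Theorem 3.5 (Last-iterate recovery).** *Consider the IW algorithm with any $\alpha>0$ and any base instance. There are $\lambda\in(0,1)$ and $C$, depending only on $\alpha$, $d$ and $\Delta$, such that the following holds for all $1\le n\le T$. If the rounds in $[n,T)$ are clean, then, whatever the earlier losses,*
$$
\mathbb E[B_T]\le C+Cn(n/T)^\lambda .
$$

The proof is in Section 5. With $n=1$, Eq. (2) gives $\mathbb E[D_\Psi(e_1,p_T)]=\mathcal O(T^{-1/2})$. Zhan et al. (2025) proved this rate, with explicit constants, for $\alpha<1$. We need it for $\alpha=2$ and after contamination.

### 3.3 Logarithmic Regret under Small Drawdown

Consider any independent losses. For $i\ne1$ and numbers $\Delta_i\in(0,1]$, define the *drawdown*
$$
\Gamma_{t,i}=\max_{1\le k\le t}\ \sum_{r=k}^{t-1}\big(\Delta_i-(\mu_{r,i}-\mu_{r,1})\big).
$$
It is the largest shortfall of the cumulative gap, relative to slope $\Delta_i$, over intervals ending at $t$.

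**Theorem 3.6.** *If $\Gamma_{t,i}=o(t/\log^2t)$ for all $i\ne1$, then the IW algorithm with any $\alpha>0$ satisfies*
$$
\operatorname{Reg}_T\le C_\alpha\sum_{i\ne1}\frac{\log T}{\Delta_i}+\mathcal O(1).
$$
*Here $C_\alpha$ depends only on $\alpha$, and the additive constant may depend on the environment.*

The proof is in Appendix E. The theorem covers periodic means with positive average gaps, even if arm $1$ is the worst arm in most rounds. It also covers any contamination of $o(t/\log^2t)$ of the first $t$ rounds. Our lower bounds use at most $\theta t$ such rounds, with $\theta$ arbitrarily small. The contamination that the IW algorithm tolerates is thus determined up to a factor of order $\log^2t$.

## 4 Proof Strategy for the Lower Bounds

We first state the ingredients and then assemble them for the IW estimator.

### 4.1 From near-ties to regret

Define $\rho_t=\Phi_t+\langle p_t,\hat\ell_t\rangle-\Phi_{t+1}$, the sum of the usual stability and penalty terms. Then
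$$
B_{t+1}=B_t+\hat\ell_{t,1}-\langle p_t,\hat\ell_t\rangle+\rho_t. \tag{5}
$$
Summing and using unbiasedness gives
$$
\operatorname{Reg}_T\ \ge\ \mathbb E\sum_{t\le T}(\ell_{t,I_t}-\ell_{t,1})=B_1+\sum_{t\le T}\mathbb E[\rho_t]-\mathbb E[B_{T+1}], \tag{6}
$$
with equality when arm $1$ has the smallest expected cumulative loss.

**Lemma 4.1.** *For both estimators, $\rho_t\ge0$, and*
$$
\rho_t\ge\frac{b^2}{8Y_{t,i}}\quad\text{whenever }p_{t,i}\le\tfrac12. \tag{7}
$$
*For the IW estimator, $\rho_t\le1+b\sqrt d$ and*
$$
\mathbb E_{t-1}[\rho_t]\le(b^2+10)\sum_{i\ne1}Y_{t,i}^{-1}+Ct^{-3/2}. \tag{8}
$$

The proof is in Appendix A. By Eq. (7), $\rho_t$ is large whenever the two smallest estimates are close, *even if both belong to suboptimal arms*. The only negative term in Eq. (6) is the last-iterate divergence. It therefore suffices to create a lasting near-tie and then let the last iterate recover.

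### 4.2 Creating a near-tie

An arm with linear lag is pulled only $\mathcal O(1)$ times while $t$ doubles. Its sampling rate can therefore be altered at a constant cost in probability.

Formally, an *$M$-steering* on $[n,Mn)$ changes the law of $I_t$ as follows. Each arm with lag at least $n/M$ has its probability multiplied by a predictable factor in $[0,M]$, and one leader absorbs the difference. The estimates are still computed from $p_t$. Steering is only a device of the analysis.

**Lemma 4.2 (Steering).** *Fix $M\ge1$ and either estimator. For all large $n$, the law $\mathbb Q$ of any $M$-steering satisfies, for every $E\in\mathscr F_{Mn-1}$,*
$$
\mathbb P(E\mid\mathscr F_{n-1})\ge c\,\mathbb Q(E\mid\mathscr F_{n-1})^2 .
$$

For the rest of this section we use the IW estimator and assume $\mu_1>0$. Put
$$
N=2+\lceil4d(d+1)/\mu_1\rceil,\qquad m(n)=Nn+\lceil\theta n\rceil .
$$
An *$(n,a)$-burst* occupies the rounds $[n,m(n))$. It leaves $[n,Nn)$ clean and sets $\ell_{t,a}=0$ on $[Nn,m(n))$.

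Any family of disjoint bursts starting after time $1/\theta$ has density $\theta$. Indeed, the starting times grow at least by the factor $N\ge4$. Hence the bursts up to the one starting at $n$ overwrite at most $4\theta n\le\theta Nn$ rounds.

**Lemma 4.3 (Reordering).** *Fix $0<x\le\min\{1,b^2/8\}$. Suppose an $(n,a)$-burst is applied with $n$ large, and put $m=m(n)$. On the event $\{\max_iz_{n,i}\le2dn\}$,*
$$
\mathbb P\big(xm\le\hat L_{m,j}-\hat L_{m,a}\le2xm\ \text{ for all }j\ne a\ \big|\ \mathscr F_{n-1}\big)\ge c .
$$

Both lemmas are proved in Appendix B. We call a burst *successful* if the displayed event occurs. Since $\mathbb E\sum_i\hat L_{n,i}\le dn$, the condition on the lags has probability at least $1/2$, whatever the earlier losses. So every sufficiently late burst succeeds with probability bounded away from zero.

The next lemma turns this reordering into polynomial regret. For three arms, put
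$$
U_t=\hat L_{t,1}-\hat L_{t,2},\qquad W_t=\hat L_{t,3}-\hat L_{t,2},\qquad v=\alpha^2s/4,\qquad u=3v/2 .
$$
Informally, while arm $2$ leads, $U$ and $W$ behave like independent geometric Brownian motions in logarithmic time. We look for paths on which $U$ grows linearly, keeping the optimal arm behind, while $W$ shrinks like $t^{-u}$. Such paths are polynomially rare, but their contribution to $\sum_t1/W_t$ outweighs their rarity.

**Lemma 4.4 (One-block amplification).** *Let $v\ge9/16$. There are an integer $R\ge2$ and constants $A>1$, $\kappa\in(0,1)$ and $0<\delta\le\min\{1,b^2/8,\sqrt s/2\}$, depending only on $\alpha$ and $s$, such that*
$$
\kappa R^{1+u}\ge2
$$
*and the following holds. Suppose that Eq. (4) holds with $\Delta_0=\delta^2$, that the rounds in $[m,Rm)$ are clean, and that*
$$
\delta m\le U_m\le2\delta m,\qquad \sqrt m/\delta\le W_m\le2\delta m. \tag{9}
$$
*Then, conditionally on $\mathscr F_{m-1}$:*

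1. *with probability at least $\kappa$, we have $\delta Rm\le U_{Rm}\le2\delta Rm$ and $\frac12R^{-u}W_m\le W_{Rm}\le R^{-u}W_m$;*
2. *with probability at least $1/2$, we have $U_t>0$ and $0<W_t\le AW_m$ for all $t\in[m,Rm]$.*

The proof is in Appendix C.

### 4.3 Proof of Theorem 3.2

Take $\Delta_0=\delta^2$, so that $\mu_1\ge\mathbb E_{\mathcal D}[\ell_1^2]\ge s-2\Delta>0$. Apply an $(n,2)$-burst with $n$ large. Put $m=m(n)$ and $T=\lceil m^{2+1/\lambda}\rceil$, and keep $[m,T]$ clean. By Lemma 4.3 with $x=\delta$, we have $U_m,W_m\in[\delta m,2\delta m]$ with probability at least $c$.

Let $t_j=R^jm$, and let $k$ be the largest integer with $(2R^{u+1/2})^k\le\delta^2\sqrt m$. For large $m$ we have $t_{k+1}\le Rm^2\le T$ and $2^k\ge m^{\gamma'}$, where $\gamma'>0$ depends only on $\alpha$ and $s$.

Suppose that the burst succeeds and that the event in Lemma 4.4(1) occurs in each of the first $j\le k$ blocks. Then
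$$
\sqrt{t_j}/\delta\le\delta m(2R^u)^{-j}\le W_{t_j}\le2\delta mR^{-uj},
$$
so Eq. (9) holds at $t_j$. We may therefore apply part (1) $k$ times and then part (2) once.

With probability at least $c\kappa^k$, arm $2$ thus leads throughout $[t_k,t_{k+1})$, and on this interval
$$
Y_{t,3}\le AW_{t_k}+b\sqrt{3Rt_k}\le CW_{t_k}\le CmR^{-uk}.
$$
Eq. (7) gives
$$
\sum_{t\le T}\mathbb E[\rho_t]\ge c\,\kappa^k\,\frac{R^km}{mR^{-uk}}=c(\kappa R^{1+u})^k\ge c\,m^{\gamma'} .
$$
Theorem 3.5, started at time $m$, gives $\mathbb E[B_{T+1}]\le C$. By Eq. (6), $\operatorname{Reg}_T\ge T^\gamma$ for any fixed $\gamma<\gamma'/(2+1/\lambda)$ and all large $n$.

No estimate depended on the losses before round $n$. We can therefore start another burst after $T$ and repeat indefinitely. ∎

### 4.4 Proof of Theorem 3.3

A leader's estimate grows by at most $d$ per round. Hence no lag decreases by more than $d$ per round.

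Fix $x=\min\{1,b^2/8\}$ and a large $n$. Put $n_1=n$ and $n_{k+1}=m(n_k)$. For $k\le\bar k=\lceil\log n\rceil$, apply an $(n_k,a_k)$-burst, where $a_k$ alternates between $1$ and $2$. After a successful burst, the condition of Lemma 4.3 holds for the next one. So any two consecutive bursts both succeed with probability at least $c$.

Suppose that bursts $k-1$ and $k$ succeed. The lag of $a_k$ falls from at least $xn_k$ to zero during $[n_k,n_{k+1}]$. It therefore visits $(rd,(r+1)d]$ for every integer $0\le r\le xn_k/d-1$. By Eq. (7),
$$
\sum_{t=n_k}^{n_{k+1}-1}\rho_t\ge\frac{b^2}8\sum_r\frac1{(r+1)d+b\sqrt{dn_{k+1}}}\ge c\log n .
$$
Summing over $k$ gives an expected total of at least $c\log^2n$.

Keep the rounds from $n_{\bar k+1}$ to $T=\lceil n_{\bar k+1}^{1+1/\lambda}\rceil$ clean. Then $\log T\le C\log n$, and Theorem 3.5 gives $\mathbb E[B_{T+1}]\le C$. Hence $\operatorname{Reg}_T\ge c\log^2T$.

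Finally, suppose that a burst with $a_k=2$ succeeds and ends at $m$. Arm $1$ then has positive lag, and so $p_{t,1}\le1/2$, for the next $\lfloor xm/d\rfloor$ rounds. Thus $\sum_{t\le2m}\mathbb P(I_t\ne1)\ge cm$. Repeating the construction after $T$ proves both claims. ∎

## 5 Proof of Theorem 3.5

Following Zhan et al. (2025), we seek a Lyapunov function that contracts at rate $1/t$. We combine $B_t$ with
$$
G_t=B_t^{3/2}/\sqrt t .
$$
For an exponent below $2$, the cost of rare large jumps is of lower order when $B_t/t$ is large. This is what removes the restriction on $\alpha$. Write $\pi_t=1-p_{t,1}$ and $\xi_t=B_{t+1}-B_t$.

**Comparison with the suboptimal mass.** If $p_{t,1}\ge1/2$, Eq. (2) gives $B_t\le C\sqrt{t\pi_t}$. Otherwise $\pi_t>1/2$. Hence $\pi_t\ge c\min\{B_t^2/t,1\}$, which is the truncated comparison of Zhan et al. (2025). It implies, for every $\varepsilon\in(0,1]$,
$$
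\frac{B_t}t\le\varepsilon\frac{G_t}t+C_\varepsilon\Big(\pi_t+\frac1t\Big). \tag{10}
$$
Indeed, this is immediate if $B_t\le1$ or $B_t\ge t/\varepsilon^2$. In between, $B_t/t\le\min\{B_t^2/t,\varepsilon^{-2}\}\le C_\varepsilon\pi_t$.

**Increments of $B_t$.** By Eq. (5), $\xi_t=\hat\ell_{t,1}-\ell_{t,I_t}+\rho_t$. Eqs. (1) and (8) give $\mathbb E_{t-1}[\rho_t]\le C\sqrt{\pi_t/t}+C/t$. Thus $\mathbb E_{t-1}[\xi_t]\le C$ in every round. In a clean round,
$$
\mathbb E_{t-1}[\xi_t]\le-\Delta\pi_t+C\sqrt{\pi_t/t}+\frac Ct\le-\frac\Delta2\pi_t+\frac Ct. \tag{11}
$$
In every round we also have
$$
\mathbb E_{t-1}|\xi_t|^{3/2}\le C\big(\pi_t+1/t+B_t/\sqrt t\big). \tag{12}
$$
To see this when $p_{t,1}\ge1/2$, note that $|\xi_t|\le C$ and $\mathbb E_{t-1}|\xi_t|\le2\pi_t+\mathbb E_{t-1}[\rho_t]\le C(\pi_t+1/t)$. When $p_{t,1}<1/2$, use $\pi_t>1/2$, $|\xi_t|\le\hat\ell_{t,1}+C$ and
$$
\mathbb E_{t-1}[\hat\ell_{t,1}^{3/2}]\le p_{t,1}^{-1/2}\le\sqrt d+B_t/(b\sqrt t),
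$$
which follows from Eqs. (1) and (3).

**Increments of $G_t$.** For $x\ge0$ and $x+h\ge0$, we have $(x+h)^{3/2}\le x^{3/2}+\frac32\sqrt x\,h+|h|^{3/2}$. Also $\sqrt{t/(t+1)}\le1-1/(4t)$. With Eq. (12), these give
$$
\mathbb E_{t-1}[G_{t+1}]\le\Big(1-\frac1{4t}\Big)G_t+\frac32\sqrt{\frac{B_t}t}\,\big(\mathbb E_{t-1}[\xi_t]\big)^++C\Big(\pi_t+\frac1t+\frac{B_t}t\Big).
$$
Use $\sqrt{B_t/t}\le1+B_t/t$ and Eq. (10) with a small $\varepsilon$. In every round this yields $\mathbb E_{t-1}[G_{t+1}]\le G_t+C$. In a clean round, Eq. (11) improves it to
$$
\mathbb E_{t-1}[G_{t+1}]\le\Big(1-\frac1{8t}\Big)G_t+C_1\Big(\pi_t+\frac1t\Big)
$$
for some constant $C_1$.

**Combining the two terms.** Let $V_t=G_t+2(C_1+1)B_t/\Delta$. Its conditional drift is always at most $C$, so $\mathbb E[V_n]\le Cn$. In a clean round,
$$
\mathbb E_{t-1}[V_{t+1}]\le V_t-\frac{G_t}{8t}-\pi_t+\frac Ct\le\Big(1-\frac\lambda t\Big)V_t+\frac Ct .
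$$
The last step holds for a small $\lambda\in(0,1)$, by Eq. (10) with $\varepsilon=1$. Iterating gives $\mathbb E[V_T]\le C/\lambda+(n/T)^\lambda\,\mathbb E[V_n]$. Since $B_T\le V_T$, the theorem follows. ∎

## 6 Concluding Remarks

A cumulative gap is not enough for $1/2$-Tsallis-INF to have logarithmic regret. With the published tunings, its regret can be polynomial in both regimes of Seldin and Slivkins (2014). A burst of contamination can put the optimal arm behind, after which near-ties between suboptimal arms generate regret that is not recovered. For the IW estimator, drawdown $o(t/\log^2t)$ rules this out.

Three finer questions remain open: the best exponent in Theorem 3.2, whether the IW algorithm with small $\alpha$ matches the $\log^2T$ lower bound, and the exact drawdown threshold.

# Appendix

## A Important Facts: Proof of Lemma 4.1

**Lower bounds.** Evaluating the objective defining $\Phi_{t+1}$ at $p_t$ gives
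$$
\rho_t\ge2b(\sqrt{t+1}-\sqrt t)H(p_t)\ge\frac{bH(p_t)}{2\sqrt t}\ge0 .
$$
If $p_i\le1/2$, then $H(p)\ge\sqrt{p_i}+\sqrt{1-p_i}-1\ge\sqrt{p_i}-p_i\ge\sqrt{p_i}/4$. Eq. (1) now gives Eq. (7).

**Upper bounds.** These are variants of the estimates of Zimmert and Seldin (2021). We prove them to cover every $\alpha$. Put $p=p_t$, $q=p_{t+1}$ and $a_i=|\sqrt{q_i}-\sqrt{p_i}|$. Since $p$ is an interior minimizer,
$$
\rho_t=\langle p-q,\hat\ell_t\rangle-b\sqrt t\sum_i\frac{a_i^2}{\sqrt{p_i}}+2b(\sqrt{t+1}-\sqrt t)H(q),
$$
where the middle term is $-D_\Psi(q,p)/\eta_t$. The first term is at most $1$ and the last is at most $b\sqrt d$. This proves the pathwise bound.

The last term is also at most $bt^{-1/2}(H(p)+\sum_ia_i)$. Add half of the middle term and maximize over the $a_i$. The result is at most $b\sum_{i\ne1}\sqrt{p_i/t}+Ct^{-3/2}$.

We pair the other half with the first term. If $I_t=i$, the first term is at most $2a_i/\sqrt{p_i}$, so the pair is at most $2/(b\sqrt{tp_i})$. This outcome contributes at most $\frac2b\sqrt{p_i/t}$ to the conditional expectation.

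That bound suffices for $i\ne1$. It also suffices for $i=1$ when $p_1\le1/2$, since then $\sqrt{p_1}\le\sum_{i\ne1}\sqrt{p_i}$. If $I_t=1$ and $p_1>1/2$, the first term is at most $2\sum_{i\ne1}|q_i-p_i|\le4\sum_{i\ne1}a_i$. The pair is then at most $\frac8b\sum_{i\ne1}\sqrt{p_i/t}$.

Adding the contributions and using $\sqrt{p_i/t}=b/Y_{t,i}$ proves Eq. (8). ∎

## B Proofs of the Burst Estimates

Throughout this appendix we condition on $\mathscr F_{n-1}$.

### B.1 Proof of Lemma 4.2

This is a standard second-moment change of measure. Let $q_t$ be the steered distribution. By Eq. (1), a steered arm has $p_{t,i}\le b^2M^3/n$. The absorbing leader has probability at least $1/d$, which changes by at most $C/n$. Thus $q_t$ is a probability vector for large $n$, and
$$
\sum_i\frac{q_{t,i}^2}{p_{t,i}}=1+\sum_i\frac{(q_{t,i}-p_{t,i})^2}{p_{t,i}}\le1+\frac Cn .
$$
The likelihood ratio $\Lambda=\prod_{n\le t<Mn}q_{t,I_t}/p_{t,I_t}$ therefore satisfies
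$$
\mathbb E_{\mathbb P}[\Lambda^2]=\mathbb E_{\mathbb Q}[\Lambda]\le(1+C/n)^{Mn}\le e^{CM}.
$$
By Cauchy–Schwarz, $\mathbb Q(E)^2=(\mathbb E_{\mathbb P}[\Lambda\mathbf 1_E])^2\le e^{CM}\,\mathbb P(E)$. ∎

### B.2 Proof of Lemma 4.3

Fix $0<\varepsilon\le\min\{x/3,b^2/16\}$, to be decreased below. Take $n$ so large that $y_t\le\varepsilon n$ for $t\le m$. We construct a steering under which the burst succeeds with probability at least $1/2$. Lemma 4.2 then completes the proof.

**The clean rounds.** On $[n,Nn)$, use the factor $0$ for every arm with lag at least $\varepsilon n$. A pulled arm then has $Y_{t,i}\le2\varepsilon n$, so its estimate grows by at most $4\varepsilon^2n/b^2\le\varepsilon n$. A lag increases only when its arm is pulled. Hence every arm pulled during $[n,Nn)$ has lag at most $2\varepsilon n$ at time $Nn$.

Each observed loss has conditional mean at least $\mu_1$. By Azuma's inequality, with probability tending to one,
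$$
\sum_{t=n}^{Nn-1}\ell_{t,I_t}\ge\mu_1(N-1)n/2>d(2d+2)n .
$$
On this event, some arm's estimate grows by more than $(2d+2)n$. Its final lag is at most $2n$, so the minimum estimate grows by more than $2dn$. All initial lags were at most $2dn$, so every arm has been pulled. Thus all lags at time $Nn$ are at most $2\varepsilon n$.

**The overwritten rounds.** Condition on this event. On $[Nn,m]$ the estimate of arm $a$ is constant. For $j\ne a$, the difference $X_t=\hat L_{t,j}-\hat L_{t,a}$ is nondecreasing and starts in $[-2\varepsilon n,2\varepsilon n]$. Moreover, $X_t\le z_{t,j}$ and $Y_{t,j}\le X_t+3\varepsilon n$.

Steer arm $j$ with the factor
$$
1\ \text{ if }X_t<\varepsilon n,\qquad 1/\varepsilon\ \text{ if }\varepsilon n\le X_t<xm,\qquad 0\ \text{ if }X_t\ge xm .
$$
A pull in the first range adds at most $16\varepsilon^2n/b^2\le\varepsilon n$. Since $t\ge m/2$, a pull in the second range adds at most $8x^2m/b^2\le xm$. Hence $X_m\le2xm$.

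The total increase from rounds in the first range is at most $4\varepsilon n$, and each such round has mean increase at least $\mu_1$. For the second range, the corresponding numbers are $2xm$ and $\mu_1/\varepsilon$. The expected number of rounds with $X_t<xm$ is therefore at most $\varepsilon(4n+2xm)/\mu_1$. Since $m\le(N+1)n$, Markov's inequality gives
$$
\mathbb Q(X_m<xm)\le\frac{\varepsilon(4+2x(N+1))}{\mu_1\theta}.
$$
Choose $\varepsilon$ to make this at most $1/(4d)$, and take a union bound over $j$. ∎

## C Local Estimates: Proof of Lemma 4.4

We first fix $R$ and $A$ and let $\delta\to0$. All $\mathcal O(\cdot)$ terms are uniform over the admissible instances, times and states, with constants depending on $\alpha,s,R,A$. Eq. (9) implies $\sqrt m\ge1/(2\delta^2)$ and
$$
\sqrt m/(2\delta)\le X_m\le2\delta m\qquad\text{for }X\in\{U,W\}.
$$
Let $\sigma$ be the first $t\ge m$ at which $U_t/U_m$ or $W_t/W_m$ leaves $[1/A,A]$.

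**One-step moments.** Let $m\le t<\min\{\sigma,Rm\}$. Then arm $2$ is the leader. Let $j=1$ for $X=U$ and $j=3$ for $X=W$. By Eq. (1),
$$
p_{t,j}^{-1}=(1+\mathcal O(\delta))\frac{X_t^2}{b^2t},\qquad p_{t,2}\ge\frac13,\qquad X_t^{-2}=\mathcal O(\delta^2/m).
$$
The relative increment $r_t^X=(\hat\ell_{t,j}-\hat\ell_{t,2})/X_t$ is therefore $\mathcal O(\delta)$. Its conditional mean is $0$ for $X=W$ and $-\Delta/U_t=\mathcal O(\delta/m)$ for $X=U$.

Put $s_i=\mathbb E_{\mathcal D}[\ell_i^2]=s+\mathcal O(\delta^2)$. Since only one arm is pulled,
$$
\mathbb E_{t-1}[(r_t^X)^2]=\frac{s_j/p_{t,j}+s_2/p_{t,2}}{X_t^2}=\frac vt+\mathcal O(\delta/m),\qquad
\mathbb E_{t-1}[r_t^Ur_t^W]=\frac{s_2}{p_{t,2}U_tW_t}=\mathcal O(\delta/m).
$$
Let $S_t=(\log(U_t/U_m),\log(W_t/W_m))$ up to time $\sigma$. Expand $\log(1+r)=r-r^2/2+\mathcal O(\delta r^2)$. The increments of $S_t$ are $\mathcal O(\delta)$, with conditional mean $-\frac v{2t}(1,1)+\mathcal O(\delta/m)$ and conditional covariance $\frac vtI+\mathcal O(\delta/m)$.

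After $\sigma$, continue each coordinate with increments $-\frac v{2t}\pm\sqrt{v/t}$, using independent fair signs. The same estimates then hold on all of $[m,Rm)$.

**Gaussian limit.** We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device). If the increments of a martingale array are bounded by constants tending to zero, and their conditional covariances have sums converging to a fixed matrix $\Sigma$, then the terminal values converge in law to $\mathcal N(0,\Sigma)$.

Along every admissible sequence with $\delta\to0$, this gives
$$
S_{Rm}\ \Longrightarrow\ \mathcal N\big(-\tfrac v2\log R\,(1,1),\ v\log R\cdot I\big).
$$
The limit has a density, so probabilities of rectangles converge uniformly. For $\log A>\frac v2\log R$, Kolmogorov's maximal inequality for martingales gives
$$
\limsup_{\delta\to0}\mathbb P(\sigma\le Rm\mid\mathscr F_{m-1})\le\frac{2v\log R}{(\log A-\frac v2\log R)^2}. \tag{13}
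$$

**Choice of the parameters.** On $\{\sigma>Rm\}$, the event in part (1) says that $S_{Rm}$ lies in a square of side $\log2$. Every point of this square is within sup-distance $\log2$ of $(\log R,-u\log R)$. Let $g(R)$ be the smallest limiting probability of such a square. The Gaussian density gives, as $R\to\infty$,
$$
\frac{\log\big(g(R)R^{1+u}\big)}{\log R}\ \to\ 1+u-\frac{(1+v/2)^2}{2v}-\frac{(u-v/2)^2}{2v}=\frac12+\frac{7v}8-\frac1{2v}.
$$
The limit increases with $v$ and exceeds $1/10$ at $v=9/16$.

Choose $R$ with $g(R)R^{1+u}\ge8$. Next choose $A$ so that the right side of Eq. (13) is below $g(R)/4$. For small enough $\delta$, the square has probability at least $g(R)/2$, while $\{\sigma\le Rm\}$ has probability at most $g(R)/4\le1/4$. Both claims follow with $\kappa=g(R)/4$. ∎

## D Proof of Theorem 3.1

The construction uses arm $4$ as a temporary leader and brings arms $2$ and $3$ up to it by jumps of matching sizes. It then withdraws arm $4$, leaving a near-tie.

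### D.1 Deterministic control of the estimates

Fix an integer $t_0\ge\max\{64/b^2,1/\Delta\}$. For $t<t_0$, overwrite every loss by $\frac12\mathbf 1\{1/4\ge\eta_t^2\}$. By induction, $p_t$ is uniform and all four estimates are equal up to time $t_0$.

For $t\ge t_0$, define the *gains* and *scores*
$$
g_{t,i}=\tfrac12-\ell_{t,i},\qquad Z_{t,i}=\sum_{r=t_0}^{t-1}\big(\tfrac12-\hat\ell_{r,i}\big),\qquad Z_t^*=\max_iZ_{t,i}.
$$
Then $z_{t,i}=Z_t^*-Z_{t,i}$, and a clean round has gains $(\Delta,0,0,0)$. Our contamination will keep $g_{t,1}\ge0$ and will affect at most $\theta t$ rounds of $[t_0,t]$ for every $t$.

Call arm $i$ *centered* if $p_{t,i}\ge\eta_t^2$, or equivalently $Y_{t,i}\le b^2t/2$. Since $y_t\le2b\sqrt t\le b^2t/4$, every arm with lag at most $b^2t/4$ is centered. The score of a centered arm changes by $g_{t,i}\mathbf 1\{I_t=i\}/p_{t,i}$. Any other arm has lag above $16$, and its score rises by at most $1/2$.

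For a centered arm with gain $g>0$, we have $Y_{t,i}+y_t\le b^2t$ and hence
$$
\frac g{p_{t,i}}=\frac{gy_t^2+gz_{t,i}(Y_{t,i}+y_t)}{b^2t}\le4g+z_{t,i}.
$$
It follows that
$$
Z_{t+1}^*\le Z_t^*+4\max_ig_{t,i}^+,\qquad\text{and so}\qquad Z_t^*\le4\Delta t+2\theta t\le\tfrac92\Delta t. \tag{14}
$$

An arm with score at least $-\Delta t/2$ thus has lag at most $5\Delta t\le b^2t/4$ and is centered. In particular, arm $1$ is always centered, and its score is nonnegative and nondecreasing. An arm that is not centered has score below $-1/2$, which stays negative in the next round. Consequently,
$$
g_{t,i}\le0\quad\Longrightarrow\quad Z_{t+1,i}^+\le Z_{t,i}^+. \tag{15}
$$

### D.2 The contamination

Suppose the losses before time $n'$ have been fixed, starting with $n'=t_0$. Choose a large $n\ge(40n')^2$, keep $[n',n)$ clean, and put $h=\lceil\theta n/300\rceil$. From time $n$, apply four consecutive phases.

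| Phase | Length | Gains of arms $1,2,3,4$ |
|---|---|---|
| I | $h$ | $(0,\ 0,\ 0,\ \frac12)$ |
| II | $h$ | $(0,\ \frac t{4n},\ \frac t{4n},\ 0)$ |
| III | $2h$ | $(0,\ 0,\ 0,\ -\frac12)$ |
| IV | $120h$ | $(0,\ -\frac12,\ -\frac12,\ -\frac12)$ |

Keep the remaining rounds before $3n$ clean, and repeat with $n'=3n$. For large $n$ we have $124h+n'\le\theta n$. Thus the contamination has the required density, the phases end before $2n$, and all losses lie in $[0,1]$.

For $j\ne1$, Eqs. (14) and (15) give $Z_{n,j}^+\le5\Delta n'\le\sqrt n$ surely. Unbiasedness gives $\mathbb E[Z_{n,j}]\ge-n'/2$, so $\mathbb E|Z_{n,j}|\le6n'$. By Markov's inequality, the event
$$
\{|Z_{n,j}|\le\sqrt n\ \text{ for }j=2,3,4\} \tag{16}
$$
has probability at least $1/2$.

### D.3 A near-tie with constant probability

Condition on a history satisfying Eq. (16). All arms are then centered during Phases I and II. We construct a steering $\mathbb Q$, and stop steering if a phase fails.

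**Phase I.** Only the score of arm $4$ moves. The difference $X_t=Z_{t,4}-Z_n^*$ is nondecreasing and starts at or above $-5\Delta n$. By Eq. (14), it stays at most $2h$.

Put $\varepsilon=\theta/7200$, so that $\varepsilon n\le h/24$. Use the factor $1/\varepsilon$ for arm $4$ while $X_t\le-\varepsilon n$. Such a round has mean increase $1/(2\varepsilon)$, and the total increase is at most $3n$. So the expected number of these rounds is at most $6\varepsilon n\le h/4$.

Let $J$ be the increase over the remaining rounds. Then $\mathbb E_{\mathbb Q}[J]\ge3h/8$ and $0\le J\le3h$, which gives $\mathbb Q(J\ge h/6)\ge1/15$. On this event, arm $4$ ends the phase ahead of every other arm by at least $h/6-\varepsilon n\ge h/8$.

**Phase II.** The lags of arms $2$ and $3$ start in $[h/8,5n]$ and differ by at most $2\sqrt n$. A pull of either arm reduces its lag $z$ by
$$
\frac t{4n}\cdot\frac{(z+y_t)^2}{b^2t}=\frac{(z+y_t)^2}{4b^2n}.
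$$
The gains were chosen so that this depends on the time of the pull only through $y_t=\mathcal O(\sqrt n)$.

Since $z+y_t\le b^2n$, the reduction is at most $z/2$ when $z\ge y_t$. It is at least $cn$ when $z\ge h/40$. Hence there is a constant $k$ such that, for large $n$, the lag after $k$ pulls lies in $[2^{-k}h/8,\ h/40]$.

Each pull maps $z$ to $F(z)+\mathcal O(\sqrt n)$, where $F(z)=z-z^2/(4b^2n)$ is $1$-Lipschitz on $[0,b^2n]$. If both arms are pulled exactly $k$ times, their final scores therefore differ by at most $C\sqrt n$. Both also exceed the score of arm $1$, whose lag is at least $h/8$.

Steer each of the two arms with a constant factor $K$ until its $k$-th pull, and with the factor $0$ afterwards. This is admissible because its lag stays at least $2^{-k}h/8$. Centered arms have $p_{t,i}\ge\alpha^2/(2n)$. The expected number of rounds spent waiting for $k$ pulls is thus at most $2kn/(K\alpha^2)$, which is at most $h/4$ for large $K$. Both arms finish with probability at least $1/2$.

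**Phase III.** We use no steering, and only the score of arm $4$ moves. While arm $4$ leads, it is pulled with probability at least $1/4$ and loses at least $1/2$ per pull. Its lead is at most $h/40$, so the expected time spent losing it is at most $h/5+4$. With probability at least $1/2$, this happens within $h$ rounds.

By Eq. (15), arm $4$ does not overtake again. During the last $h$ rounds of the phase, one of arms $2$ and $3$ is then a leader. The other has probability at most $1/2$ and $Y_{t,i}\le C\sqrt n$.

The three phases succeed with $\mathbb Q$-probability at least $1/60$. Lemma 4.2 and Eqs. (7) and (16) give
$$
\sum_{t<3n}\mathbb E[\rho_t]\ge c\,h/\sqrt n\ge c\sqrt n. \tag{17}
$$

### D.4 Recovery of the last iterate

We now work under $\mathbb P$, on all histories. The score of arm $1$ is constant during the four phases, and $Z_n^*\le Z_{n,1}+\sqrt n$. By Eq. (14), at the start of Phase IV,
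$$
\sum_{j\ne1}(Z_{t,j}-Z_{t,1})^+\le3(4h+\sqrt n)\le13h .
$$
By Eq. (15), no term of this sum increases during Phase IV. While the sum is positive, some arm $j\ne1$ leads and is pulled with probability at least $1/4$. Each such pull lowers its term by at least $1/2$ or makes it zero.

At most $26h+3$ such pulls are needed, and the phase has $120h$ rounds. By Azuma's inequality, arm $1$ is a leader at the end of the phase with probability at least $1-e^{-cn}$.

At least $n$ clean rounds follow. In each, the score of arm $1$ rises by at least $\Delta$ with probability at least $1/4$, and Eq. (15) applies to the other arms. With probability at least $1-2e^{-cn}$, all other arms thus have lag at least $\Delta n/8$ at time $3n$. In that case, Eqs. (1) and (3) give $B_{3n}\le C$.

On every history, Eqs. (3) and (14) give $B_{3n}\le Cn$. Hence $\mathbb E[B_{3n}]\le C$. Eqs. (6) and (17) now yield $\operatorname{Reg}_{3n-1}\ge c\sqrt n$ for every large $n$ in the construction. ∎

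## E Proof of Theorem 3.6

We first show that arm $1$ leads by a wide margin in all but finitely many rounds in expectation. We then bound the right side of Eq. (8) on the remaining rounds.

Put $\Delta=\min_{i\ne1}\Delta_i$ and $w_t=\varepsilon t/\log^2t$, with $\varepsilon\in(0,1)$ fixed below. For all $t$ beyond some $t_0$, we have
$$
\max\{\Gamma_{t,i},\ b\sqrt{dt},\ 2(d+3)\}\le w_t,\qquad 0\le w_t-w_{t-1}\le w_t/t\le\Delta/4 .
$$
Earlier rounds contribute only a constant. Define $X_{t,1}=0$ and
$$
X_{t,i}=\hat L_{t,i}-\hat L_{t,1}+\Gamma_{t,i}-2w_t\qquad(i\ne1).
$$
The drawdown obeys the recursion $\Gamma_{t+1,i}=(\Gamma_{t,i}+\Delta_i-\mu_{t,i}+\mu_{t,1})^+$. Hence, for $i\neq1$, the increments $\zeta_{t,i}=X_{t+1,i}-X_{t,i}$ satisfy
$$
|\zeta_{t,i}-(\hat\ell_{t,i}-\hat\ell_{t,1})|\le3,\qquad \mathbb E_{t-1}[\zeta_{t,i}]\ge\Delta_i/2. \tag{18}
$$
Let $\mathcal A_t=\{\min_iX_{t,i}\ge0\}$. On $\mathcal A_t$, arm $1$ is the leader, so $\hat\ell_{t,1}\le d$ and
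$$
X_{t,i}+w_t\le Y_{t,i}\le X_{t,i}+3w_t\qquad(i\ne1). \tag{19}
$$

### E.1 The expected number of bad rounds

Let $f(X,w)=w\log\sum_ie^{-X_i/w}$ and $F_t=f(X_t,w_{t-1})\ge0$. Let $q$ be the probability vector proportional to $(e^{-X_{t,i}/w_t})_i$.

The function $f$ is convex in $w$, and its $w$-derivative at $(X_t,w_t)$ is the Shannon entropy of $q$. Using $-q_1\log q_1\le1-q_1$, we obtain
$$
f(X_t,w_t)-F_t\le\frac{w_t}t\sum_{i\ne1}q_i\log(e/q_i).
$$

Next, $e^{-x}\le1-x+x^2$ for $x\ge-1$ gives the usual exponential-weights inequality
$$
F_{t+1}-f(X_t,w_t)\le-\langle q,\zeta_t\rangle+\frac1{w_t}\sum_iq_i(\zeta_{t,i}+a)^2,
$$
valid for any $a$ with $\min_i\zeta_{t,i}+a\ge-w_t$. On $\mathcal A_t$ take $a=0$, so that the term $i=1$ vanishes. Off $\mathcal A_t$ take $a=\hat\ell_{t,1}$. In both cases $\mathbb E_{t-1}[(\zeta_{t,i}+a)^2]\le C/p_{t,i}$.

Moreover,
$$
Y_{t,i}\le X_{t,i}-\min_jX_{t,j}+3w_t\le3w_t\log(e/q_i),\qquad\text{so}\qquad\frac1{p_{t,i}}\le\frac{9w_t^2\log^2(e/q_i)}{b^2t}.
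$$
Off $\mathcal A_t$ we have $q_1\le1/2$, and thus $q_1\log^2(e/q_1)\le C\sum_{i\ne1}q_i$. Combining these estimates with Eq. (18) gives
$$
\mathbb E_{t-1}[F_{t+1}]-F_t\le\sum_{i\ne1}q_i\Big(-\frac\Delta2+C_0\,\varepsilon\,\frac{\log^2(e/q_i)}{\log^2t}\Big),
$$
where $C_0$ depends only on $\alpha$ and $d$.

Choose $\varepsilon\le\Delta/(36C_0)$. If $q_i\ge t^{-2}$, the bracket is at most $-\Delta/4$. Otherwise $q_i\log^2(e/q_i)\le Ct^{-3/2}$. The drift is therefore at most $-\frac\Delta4(1-q_1)+Ct^{-3/2}$. Since $F_t\ge0$, and $1-q_1\ge1/2$ off $\mathcal A_t$, summing yields
$$
\sum_t\mathbb P(\mathcal A_t^c)<\infty. \tag{20}
$$

### E.2 The regret on the remaining rounds

Fix $i\ne1$ and put $S_t=X_{t,i}^++w_t$. On $\mathcal A_t$ we have $S_{t+1}\ge S_t+\zeta_{t,i}$ and $\zeta_{t,i}\ge-S_t/2$. By Eqs. (18) and (19), $\mathbb E_{t-1}[\zeta_{t,i}^2]\le18S_t^2/(b^2t)+C$ there. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get
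$$
\mathbb E_{t-1}[\log S_{t+1}]-\log S_t\ge\frac{\Delta_i}{2S_t}-\frac{18}{b^2t}-\frac C{w_t^2}\qquad\text{on }\mathcal A_t .
$$
Off $\mathcal A_t$, the left side is at least $-4$. This is because $S_t-S_{t+1}\le\hat\ell_{t,1}+3$ and the logarithm is $1$-Lipschitz on $[1,\infty)$.

Since $X_{t,i}\le\hat L_{t,i}$, Jensen's inequality gives $\mathbb E[\log S_{T+1}]\le\log T+C$. Sum the drift inequalities, using Eq. (20) and $\sum_tw_t^{-2}<\infty$. Because $Y_{t,i}\ge S_t$ on $\mathcal A_t$ and $Y_{t,i}\ge b$ always, we obtain
$$
\sum_{t\le T}\mathbb E[Y_{t,i}^{-1}]\le\frac{2(1+18/b^2)}{\Delta_i}\log T+\mathcal O(1).
$$

Finally, $\Gamma_{t,i}=o(t)$ implies that arm $1$ has the smallest expected cumulative loss for all large $T$. Eq. (6) is then an equality. Together with $B_{T+1}\ge0$ and Eq. (8), this proves the theorem with $C_\alpha=2(b^2+10)(1+18/b^2)$. ∎
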